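# Subharmonic Entrainment of Dissimilar Oscillators by One Charge-Balanced Input

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimum energy waveform for $N$:$M$ entrainment of one weakly forced oscillator is known in closed form. When oscillators with different phase response curves (PRCs), detunings and ratios receive the same input, their optimal waveforms interfere. We ask how much more energy a shared input needs than the separate optimal inputs together. For the averaged phase model with charge-balanced (zero-mean) inputs, we prove that it needs at most $120$ times as much, whatever the number of oscillators, their PRCs and their ratios. This follows from a plank theorem for circle actions without fixed vectors, which extends Ball's complex plank theorem at the cost of a larger constant. In the same model, one waveform attains the fractions $t_k/11$ of any list of maximum locking ranges, provided $\sum t_k^2\le1$. We also bound the energy that sharing can save when the PRC is common and the ratios $1$:$M$ are distinct, which shows that the energy bound is sharp up to its constant. No constant-factor energy bound holds without charge balance, or when single oscillators are replaced by arbitrary populations.

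## 1. Introduction

A rhythmic stimulus seldom reaches only one oscillator. An electrode drives many neurons, a light schedule acts on many cellular clocks, and one reference signal may be injected into circuits that run at several multiples of its frequency. Under weak forcing, each unit is described by its natural frequency and its phase response curve (PRC), and averaging reduces its entrainment to a condition on one periodic function [2, 3].

This reduction has produced optimal waveforms for locking range, energy and convergence rate [4, 5, 6], with extensions to other input norms and to global objectives [7, 8]. Zlotnik and Li [1] treated every subharmonic ratio $N$:$M$. Their solutions cover one oscillator, or an ensemble whose members share a PRC and a ratio. For ensembles with different PRCs there are sufficient conditions for entrainment that can be optimized numerically [9, 10], and common inputs have been used to assign phase patterns [11].

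These results invite a comparison that, to our knowledge, has not been made. If oscillator $k$ alone can be entrained with energy $E_k$, then separate inputs cost $\sum E_k$. *Can one common input entrain all the oscillators at a comparable cost?* Adding the individual optimizers may fail, because each disturbs the other oscillators.

The closest earlier work concerns coverings by planks. Bang's argument [12], extended to convex sets by Kadets [13], gives the bound $(\sum\sqrt{E_k})^2$ for charge-balanced inputs. For $K$ oscillators this can be $K$ times $\sum E_k$. Ball's complex plank theorem [14] has the desired form: given unit vectors $z_k$ in a complex Hilbert space and $t_k\ge0$ with $\sum t_k^2=1$, some unit vector $v$ satisfies $|(z_k,v)|\ge t_k$ for all $k$. Ortega-Moreno [15] shortened its proof, and Glazyrin, Karasev and Polyanskii [16] extended it to homogeneous polynomials. See [17, 18] for related problems. Ball's theorem describes a phase shift that rotates all coordinates at the same speed. A time shift rotates the $n$th harmonic at speed $n$, so a different theorem is needed.

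In this paper we prove a plank theorem for arbitrary nonzero integer speeds. It implies that, in the averaged model with charge-balanced inputs, a common input of energy at most $120\sum E_k$ always exists. From [14, 15] we borrow the maximization of a weighted sum of logarithms and the use of subharmonicity. From [12] we borrow the comparison of a maximizer with competitors built from the constraint vectors, which Nazarov [19] combined with a nonlinear objective. The new step is to add a bounded reward for the peak of each interaction function, and to control the concavity of all these rewards by the second-order condition at the maximizer.

Section 2 recalls the averaged model, and Section 3 formulates the common input problem. Section 4 derives the main bound, which Section 5 applies to ensembles, locking ranges and coverings. Section 6 estimates how much energy sharing can save, and Section 7 shows that the bound fails for populations. Section 8 discusses the hypotheses. Three supporting lemmas are proved in Appendix A.

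## 2. Phase models

Consider the phase model $\dot\psi=\omega+Z(\psi)u$ with input $u(t)=v(\Omega_ft)$. The PRC $Z$ and the waveform $v$ are real, $2\pi$-periodic and square integrable. We write $\langle\cdot\rangle$ for the average over a period and $\hat Z(n)=\langle Z(\theta)e^{-in\theta}\rangle$. The *energy* of $v$ is $\langle v^2\rangle$, and $v$ is *charge-balanced* if $\langle v\rangle=0$.

For coprime positive integers $N$ and $M$, the target frequency is $\Omega=\frac MN\Omega_f$ and the detuning is $\Delta=\omega-\Omega$. As in [1], the averaged equation for $\varphi=\psi-\Omega t$ is
$$\dot\varphi=\Delta+\Lambda_v(\varphi),\qquad \Lambda_v(\varphi)=\langle Z(M\theta+\varphi)v(N\theta)\rangle=\langle Y(\cdot,\varphi)\,v\rangle,\tag{2.1}$$
where
$$Y(\eta,\varphi)=\frac1N\sum_{j=0}^{N-1}Z\Big(\frac MN(2\pi j+\eta)+\varphi\Big)=\sum_{r\in\mathbb Z}\hat Z(rN)\,e^{ir(M\eta+N\varphi)}.\tag{2.2}$$
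The interaction function $\Lambda_v$ is continuous. Throughout, $v$ *entrains* the oscillator if (2.1) has an equilibrium, that is, if
$$\min\Lambda_v\le-\Delta\le\max\Lambda_v.\tag{2.3}$$
The entrained natural frequencies form the locking range $R[v]$, an interval of length $|R[v]|=\max\Lambda_v-\min\Lambda_v$.

Set $V(\varphi)=\langle Y(\cdot,\varphi)Y(\cdot,0)\rangle$, $V_0=V(0)$ and $V_*=V(\varphi_*)=\min V$. By [1], the minimum entrainment energy is $\Delta^2/V_0$, and the longest locking range available with energy $P$ has length
$$W(P)=\sqrt{2P(V_0-V_*)}.\tag{2.4}$$
Imposing charge balance amounts to replacing $Z$ by $Z-\langle Z\rangle$. This leaves $W$ unchanged and replaces $V_0$ by
$$V^\circ=V_0-\langle Z\rangle^2=\sum_{r\ne0}|\hat Z(rN)|^2 .$$

## 3. Fundamental theory of entrainment by a common input

Let $\mathcal C$ be a finite or countable collection of oscillators forced at one frequency $\Omega_f$. Oscillator $k$ has its own PRC $Z_k$, ratio $N_k$:$M_k$ and detuning $\Delta_k$. Define
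$$E(\mathcal C)=\inf\{\langle v^2\rangle:\ \langle v\rangle=0,\ v\text{ entrains every member of }\mathcal C\}.$$
For charge-balanced $v$, every interaction function has mean zero. Oscillators with $\Delta_k=0$ then satisfy (2.3) automatically, so we discard them. We assume $V_k^\circ>0$ for the others, since otherwise they cannot be entrained. The minimum charge-balanced energy for oscillator $k$ alone is
$$E_k=\Delta_k^2/V_k^\circ .$$

Let $H$ be the real Hilbert space of charge-balanced waveforms, with $(f,g)=\langle fg\rangle$, and let $U_\theta f=f(\cdot+\theta)$. By (2.2), a change of $\varphi$ is a shift of $\eta$ by $N\varphi/M$. Therefore (2.3) holds for oscillator $k$ exactly when
$$\max_\theta\,(U_\theta z_k,v)\ge1,\qquad z_k=-\frac{Y_k(\cdot,0)-\langle Z_k\rangle}{\Delta_k}.\tag{3.1}$$
Moreover $\|z_k\|^{-2}=E_k$. Each constraint (3.1) excludes a convex set, so the problem is not convex.

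Two elementary bounds for finite collections serve as benchmarks. For the first, choose shifts $\theta_k$ that maximize the norm of $v=\sum E_kU_{\theta_k}z_k$. The inner product of the $k$th summand with the sum of the others has mean zero in $\theta_k$, so it is nonnegative at the maximum. Hence (3.1) holds, and
$$E(\mathcal C)\le\Big(\sum_k\sqrt{E_k}\Big)^2.\tag{3.2}$$
This is Bang's argument.

For the second, let $s_k=2|\hat z_k(n_k)|^2/\|z_k\|^2$ be the share of the strongest harmonic of $z_k$. A continuous function $L$ of mean zero satisfies $\max L\ge|\hat L(n)|$, because $\max L-L$ is nonnegative. It therefore suffices to arrange $|\hat v(n_k)|\ge1/|\hat z_k(n_k)|$ for each $k$, which gives
$$E(\mathcal C)\le4\sum_kE_k/s_k.\tag{3.3}$$

Relative to $\sum E_k$, the first bound deteriorates with the number of oscillators and the second with the number of harmonics.

## 4. Minimum energy entrainment of dissimilar oscillators

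Our goal is a bound that depends on neither quantity.

**Theorem 1.** *For every collection as in Section 3 with $\sum E_k<\infty$, there is a charge-balanced waveform of energy at most $120\sum_kE_k$ that entrains every member in the sense of (2.3).*

By (3.1), this is a special case of the following statement, which also covers inputs with several channels.

**Theorem 2.** *Let $\theta\mapsto U_\theta$ be a strongly continuous orthogonal action of $\mathbb R/2\pi\mathbb Z$ on a real Hilbert space $H$, with no nonzero fixed vector. Let $(z_k)$ be a finite or countable family of nonzero vectors with $\sum\|z_k\|^{-2}<\infty$. Then some $v\in H$ satisfies*
$$\|v\|^2\le120\sum_k\|z_k\|^{-2},\qquad \max_\theta\,(U_\theta z_k,v)\ge1\quad\text{for all }k.$$

When $U_\theta$ is multiplication by $e^{i\theta}$ on a complex space, this is Ball's theorem with $120$ in place of $1$.

The proof occupies the rest of this section. By Lemma 3 of Appendix A, we may assume that the family is finite and that $H$ is finite-dimensional. Put $w_k=\|z_k\|^{-2}$.

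### 4.1. The objective functional

The average of an orbit is a fixed vector, and hence zero. Thus $\theta\mapsto(U_\theta z_k,v)$ is a real trigonometric polynomial of mean zero. Let $F_k^v$ be the unique trigonometric polynomial that has only positive frequencies and satisfies
$$\operatorname{Re}F_k^v(\theta)=(U_\theta z_k,v).$$
It is real-linear in $v$. For all $v,y\in H$,
$$F_k^{v+U_\sigma y}=F_k^v+F_k^y(\cdot-\sigma),\qquad \big\langle\|v+U_\sigma y\|^2\big\rangle_\sigma=\|v\|^2+\|y\|^2,\tag{4.1}$$
where the subscript indicates the variable of averaging.

For a trigonometric polynomial $F$ with only positive frequencies, and for real $x$, define
$$p(F)=\max\operatorname{Re}F,\qquad G(F)=\Big\langle\log\frac{3+|F|^2}{9}\Big\rangle,\qquad \chi(x)=\frac12-\frac{\max(11-x,0)^2}{200}.\tag{4.2}$$
The peak $p(F)\ge0$ is the quantity that must reach $1$. The reward $\chi$ is nondecreasing and concave, with $\chi\le\frac12$ and $\chi(1)=0$. We combine these as
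$$h(F)=\tfrac12G(F)+\max\{G(F),\,\chi(p(F))\}$$
and maximize
$$\mathcal J[v]=\sum_kw_k\,h(F_k^v)-\frac{\|v\|^2}{80}.\tag{4.3}$$
The sum is continuous and grows at most logarithmically in $\|v\|$, so the maximum is attained. From now on $v$ denotes a maximizer, and $F_k=F_k^v$.

### 4.2. The energy of the maximizer

Lemmas 1(d) and 2(c) give $h(rF)\ge h(F)+3\log r$ for $0<r<1$. Consequently
$$0\ge\mathcal J[rv]-\mathcal J[v]\ge3\log r\sum_kw_k+\frac{1-r^2}{80}\|v\|^2 .$$
Dividing by $1-r$ and letting $r\uparrow1$ yields
$$\|v\|^2\le120\sum_kw_k.\tag{4.4}$$

### 4.3. The effect of a randomly shifted perturbation

Fix $y\in H$ and set $\ell_k(y)=\langle(\operatorname{Re}F_k^y)^2\rangle$. We estimate the average change
$$D_k(y)=\big\langle h(F_k^{v+U_\sigma y})\big\rangle_\sigma-h(F_k).$$
There are two cases, according to which term of the maximum in $h$ is active at $v$.

**Case I: $G(F_k)\ge\chi(p(F_k))$.** We have $h\ge\frac32G$ everywhere, with equality at $F_k$. By (4.1) and Lemma 1(b),
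$$D_k(y)\ge0.\tag{4.5}$$

**Case II: $G(F_k)<\chi(p(F_k))$.** We have $h\ge\frac12G+\chi\circ p$ everywhere, with equality at $F_k$. Lemmas 1(b) and 2(a) give
$$D_k(y)\ge-\frac{\ell_k(y)}{200}.\tag{4.6}$$
In this case $G(F_k)<\frac12$, so Lemma 1(c) applies too. Together with Lemma 2(a), it gives a positive gain for small perturbations:
$$D_k(\varepsilon y)\ge\varepsilon^2\Big(\frac1{80}-\frac1{200}\Big)\ell_k(y)-O(\varepsilon^3)\qquad(\varepsilon\downarrow0).\tag{4.7}$$

Let $\mathcal K$ be the set of indices in Case II. It depends on $v$ but not on $y$. Since $v$ is a maximizer, (4.1), (4.5) and (4.7) imply
$$0\ge\big\langle\mathcal J[v+\varepsilon U_\sigma y]\big\rangle_\sigma-\mathcal J[v]\ge\varepsilon^2\Big(\frac3{400}\sum_{k\in\mathcal K}w_k\ell_k(y)-\frac{\|y\|^2}{80}\Big)-O(\varepsilon^3).$$
It follows that
$$\sum_{k\in\mathcal K}w_k\,\ell_k(y)\le\frac53\|y\|^2\qquad\text{for every }y\in H.\tag{4.8}$$
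This estimate removes the dependence on the number of oscillators. It was obtained from small perturbations, but through (4.6) it bounds the total loss caused by a perturbation of any size.

### 4.4. Every constraint is satisfied

Suppose that $p(F_j)\le1$ for some $j$. Then $\chi(p(F_j))\le0$, and $G(F_j)\le0$ by Lemma 1(a). Hence $h(F_j)\le\frac12G(F_j)$.

Take $y=2w_jz_j$, which is twice the optimal waveform for oscillator $j$ alone. Then $\|y\|^2=4w_j$ and $\operatorname{Re}F_j^y(0)=(z_j,y)=2$. Lemmas 1(b) and 2(b) give
$$\big\langle h(F_j^{v+U_\sigma y})\big\rangle_\sigma\ge\tfrac12G(F_j)+\frac{17}{200},\qquad\text{so that}\qquad D_j(y)\ge\frac{17}{200}.$$
For the other indices, (4.5), (4.6) and (4.8) give
$$\sum_{k\ne j}w_kD_k(y)\ge-\frac1{200}\cdot\frac53\cdot4w_j=-\frac{w_j}{30}.$$
By (4.1), the energy penalty in (4.3) increases on average by $w_j/20$. Altogether,
$$\big\langle\mathcal J[v+U_\sigma y]\big\rangle_\sigma-\mathcal J[v]\ge w_j\Big(\frac{17}{200}-\frac1{30}-\frac1{20}\Big)=\frac{w_j}{600}>0,\tag{4.9}$$
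which contradicts maximality.

We have shown that $p(F_k)>1$ for every $k$. With (4.4), this proves Theorems 1 and 2. $\square$

## 5. Oscillator ensembles and simultaneous locking ranges

An ensemble in the sense of [1] consists of the oscillators with a given PRC and ratio whose natural frequencies fill a closed interval. Its minimum charge-balanced energy is given by the Case I and Case II formulas of that paper, applied to $Z-\langle Z\rangle$.

**Corollary 3.** *If $\mathcal F_1,\mathcal F_2,\dots$ are such ensembles, each with its own PRC, ratio and interval, then*
$$E\Big(\bigcup_k\mathcal F_k\Big)\le240\sum_kE(\mathcal F_k).$$

**Proof.** We may assume that the sum is finite. A locking range is an interval, so it suffices to entrain the two extreme members of each ensemble. Each of them has individual energy at most $E(\mathcal F_k)$. Apply Theorem 1. $\square$

The dual problem is to open many Arnold tongues with a fixed energy. Here charge balance is no restriction, because a constant input does not change the length of a locking range.

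**Corollary 4.** *Consider a finite or countable list of PRCs $Z_k$ and ratios $N_k$:$M_k$, with maximum locking ranges $W_k(P)$ given by (2.4). If $t_k\ge0$ and $\sum t_k^2\le1$, then one waveform $v$ of energy at most $P$ satisfies*
$$|R_k[v]|\ge\frac{t_k}{\sqrt{120}}\,W_k(P)\ge\frac{t_k}{11}\,W_k(P)\qquad\text{for all }k.$$

**Proof.** Discard the indices with $t_kW_k(P)=0$. The function $g_k=Y_k(\cdot,\varphi_{*,k})-Y_k(\cdot,0)$ has mean zero and norm $W_k(P)/\sqrt P$. Each number $(U_\theta g_k,v)$ is a difference of two values of the $k$th interaction function, so it is at most $|R_k[v]|$. Apply Theorem 2 to $z_k=\sqrt{120}\,g_k/(t_kW_k(P))$, for which $\|z_k\|^{-2}=t_k^2P/120$. $\square$

The list may consist of all the ratios $N$:$M$ of a single oscillator. The square-sum condition cannot be weakened in general. For a sinusoidal PRC and the ratios $1$:$k$, Parseval's identity gives $\sum_k(|R_k[v]|/W_k(P))^2\le1$ whenever $\langle v^2\rangle\le P$.

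Theorem 2 also has a covering form. Kadets [13] proved that closed convex bodies covering the unit ball of a Hilbert space have inradii summing to at least $1$. Circle symmetry gives a bound on the sum of their squares.

**Corollary 5.** *Let $H$ and $U_\theta$ be as in Theorem 2, with $H\neq\{0\}$. If finitely many closed convex invariant sets $A_k$ with inradii $r_k$ cover the closed unit ball, then $\sum r_k^2\ge1/120$.*

**Proof.** Otherwise choose $t_k>r_k$ with $\sum t_k^2\le1/120$, and points $x_k\notin A_k$ with $\|x_k\|<t_k$. Separation gives unit vectors $e_k$ with $\sup_{a\in A_k}(e_k,a)<(e_k,x_k)<t_k$. By invariance, $\max_\theta(U_\theta e_k,a)<t_k$ for all $a\in A_k$. Theorem 2 with $z_k=e_k/t_k$ then produces an uncovered point of the ball. $\square$

## 6. Entrainment on many time scales with a common PRC

We now ask how much cheaper a common input can be. Identical oscillators share a waveform at no extra cost, so we consider oscillators that run at distinct multiples of the forcing frequency.

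Let $\Gamma_K$ be the supremum, over distinct positive integers $M_1,\dots,M_K$, of the largest eigenvalue of the matrix
$$T_{kl}=\frac{\gcd(M_k,M_l)^2}{M_kM_l}.$$
Refining a theorem of Gál [20], Lewko and Radziwiłł [21, Theorems 1 and 2] proved that
$$\Gamma_K=\Big(\frac{6e^{2\gamma}}{\pi^2}+o(1)\Big)(\log\log K)^2\qquad(K\to\infty),\tag{6.1}$$
where $\gamma$ is Euler's constant. The next statement transfers this result, and standard estimates for sums of dilated functions, to entrainment.

**Proposition 6.** *Let $\mathcal C$ consist of $K$ oscillators with a common nonconstant PRC $Z$, nonzero detunings and distinct ratios $1$:$M_k$. Let $S=\sum E_k/E(\mathcal C)$.*

*(a) If $\sum|\hat Z(n)|<\infty$, then $S\le\big(\sum_{n\ge1}|\hat Z(n)|\big)^2\big/\sum_{n\ge1}|\hat Z(n)|^2$.*

*(b) If $|\hat Z(n)|\le b/n$ for $n\ge1$, then $S\le\pi^2b^2\,\Gamma_K/(3V^\circ)$. Every PRC of bounded variation satisfies this hypothesis for some $b$.*

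*(c) For the sawtooth $Z(\theta)=\pi-\theta$ on $(0,2\pi)$, the supremum of $S$ over all such collections is exactly $\Gamma_K$.*

**Proof.** We may assume $\langle Z\rangle=0$. Let $v$ entrain $\mathcal C$, with equilibria $\varphi_k$. Put $f_k(\eta)=Z(M_k\eta+\varphi_k)$ and $f=\sum\Delta_kf_k$, so that $\sum\Delta_k^2=-(f,v)$. By the Cauchy–Schwarz inequality, an estimate $\|f\|^2\le B\sum\Delta_k^2$, valid for all phases, implies $S\le B/V^\circ$.

For (a), the $n$th harmonic of $Z$ contributes to $f$ a sum of sinusoids with distinct frequencies $nM_k$. Its norm is $\sqrt2\,|\hat Z(n)|(\sum\Delta_k^2)^{1/2}$. The triangle inequality gives $B=2(\sum_{n\ge1}|\hat Z(n)|)^2$.

For (b), let $g=\gcd(M_k,M_l)$. Matching frequencies gives
$$|(f_k,f_l)|\le2\sum_{r\ge1}|\hat Z(rM_l/g)|\,|\hat Z(rM_k/g)|\le\frac{\pi^2b^2}3\,T_{kl},\tag{6.2}$$
so we may take $B=\pi^2b^2\Gamma_K/3$.

For (c), we have $\hat Z(n)=1/(in)$ and $V^\circ=\pi^2/3$, so (b) gives $S\le\Gamma_K$. With all phases zero, every term in the computation (6.2) is positive and equality holds. The unit vectors $e_k=Z(M_k\,\cdot)/\sqrt{V^\circ}$ therefore have Gram matrix $T$, which is the classical identity of Franel and Landau.

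Let $\lambda$ be the largest eigenvalue of $T$, and let $t$ be a corresponding eigenvector with positive entries. Choose $\Delta_k=-t_k\sqrt{V^\circ}$, so that $E_k=t_k^2$. The waveform $v=\lambda^{-1}\sum t_ke_k$ has $(e_k,v)=t_k$, so it entrains $\mathcal C$. Its energy is $\sum t_k^2/\lambda$. Thus $S\ge\lambda$, and taking the supremum over the $M_k$ completes the proof. $\square$

By Theorem 1 and part (a), $E(\mathcal C)$ is comparable to $\sum E_k$, uniformly in $K$, for every fixed smooth nonconstant PRC at distinct ratios $1$:$M_k$. For a sinusoid, (a) gives $E(\mathcal C)\ge\sum E_k$. The constant in Theorem 1 therefore cannot be less than $1$.

## 7. Merging two populations

Corollary 3 suggests that $E(\mathcal C_1\cup\mathcal C_2)$ might be bounded by a fixed multiple of $E(\mathcal C_1)+E(\mathcal C_2)$ for arbitrary collections. This is false when the PRC varies within each collection.

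**Proposition 7.** *For every $d=2^m$ there are finite collections $\mathcal C_1$ and $\mathcal C_2$, with ratio $1$:$1$ and with PRCs that are zero-mean trigonometric polynomials of degree at most $d$, such that*
$$E(\mathcal C_1)\le1,\qquad E(\mathcal C_2)\le1,\qquad E(\mathcal C_1\cup\mathcal C_2)\ge\tfrac12\sqrt d .$$

**Proof.** Let $H_d$ be the space of these polynomials. Projecting a waveform onto $H_d$ preserves the interaction functions and does not increase its energy, so we work in $H_d$.

The Rudin–Shapiro signs $\epsilon_n=\pm1$ satisfy $|\sum_{n=1}^d\epsilon_ne^{in\theta}|\le\sqrt{2d}$ for all $\theta$ [22]. Define the unit energy waveforms
$$y_1(\eta)=\sqrt{2/d}\,\sum_{n=1}^d\cos n\eta,\qquad y_2(\eta)=\sqrt{2/d}\,\sum_{n=1}^d\epsilon_n\cos n\eta .$$
Let $\mathcal D_i$ consist of all oscillators with detuning $-1$ and a PRC $Z\in H_d$ satisfying $(Z,y_i)=1$. Then $y_i$ entrains $\mathcal D_i$.

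Suppose that $v$ entrains $\mathcal D_1\cup\mathcal D_2$. We claim that each $y_i$ lies in the compact convex hull of the orbit of $v$. Otherwise some $Z\in H_d$ has $(Z,y_i)>\max_\theta(Z,U_\theta v)\ge0$, and a positive multiple of $Z$ gives a member of $\mathcal D_i$ that is not entrained.

Hence $y_i=\int U_\theta v\,d\mu_i(\theta)$ for probability measures $\mu_i$. Put $a_n=\int e^{in\theta}d\mu_1$ and $b_n=\int e^{in\theta}d\mu_2$. For $1\le n\le d$, comparing Fourier coefficients gives $a_n\hat v(n)=(2d)^{-1/2}$ and $b_n=\epsilon_na_n$. Therefore
$$\sum_{n=1}^d|a_n|^2=\sum_{n=1}^d\epsilon_nb_n\bar a_n=\iint\sum_{n=1}^d\epsilon_ne^{in(\theta-\sigma)}\,d\mu_2(\theta)\,d\mu_1(\sigma)\le\sqrt{2d}.$$
The Cauchy–Schwarz inequality now gives
$$\|v\|^2=\frac1d\sum_{n=1}^d|a_n|^{-2}\ge\frac d{\sum_{n=1}^d|a_n|^2}\ge\sqrt{d/2}.$$

Thus every point of the compact ball $\|v\|^2\le\frac12\sqrt d$ fails to entrain some member of $\mathcal D_1\cup\mathcal D_2$. Failure to entrain a given oscillator is an open condition. A finite subcover supplies the collections $\mathcal C_i\subset\mathcal D_i$. $\square$

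## 8. Discussion

Charge balance cannot be dropped from Theorem 1. Take two oscillators with ratio $1$:$1$, PRC $1+\delta\sqrt2\cos\theta$ and detunings $\pm1$. With unrestricted inputs, each needs energy $1/(1+\delta^2)$. Entraining both requires a locking range of length $2$, and hence energy at least $1/\delta^2$ by (2.4).

The freedom of each oscillator to choose its locking phase is also essential. Take $z_k=\sqrt2\cos(\eta-\pi k/K)$ for $1\le k\le K$, and allow only the shifts $\theta\in\{0,\pi\}$ in (3.1). For any $v$, some $k$ has $|(z_k,v)|\le\|v\|\sin(\pi/2K)$. The required energy is then at least $4K^2/\pi^2$, which is the order of Bang's bound (3.2).

Our results concern the averaged equation. For finitely many oscillators with Lipschitz PRCs they transfer to the phase model in the usual way. Multiply the waveform of Theorem 1 by any factor greater than $1$, so that each $\Delta+\Lambda_v$ takes both signs. Then scale the input and the detunings by $\varepsilon$. Over the time $\tau=2\pi N/\Omega_f$, the slow phase advances by $\varepsilon\tau(\Delta+\Lambda_v(\varphi))+O(\varepsilon^2)$, uniformly in $\varphi$. For small $\varepsilon$ this map has a fixed point, so the oscillator has mean frequency exactly $\Omega$. We make no claim about uniqueness of the locked state or about the convergence rate optimized in [1, 6].

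The proof also indicates how to search for a waveform. The estimates (4.4) and (4.8) hold at every local maximum of $\mathcal J$. If such a maximum misses oscillator $j$, then (4.9) shows that adding a suitable shift of $2w_jz_j$ raises $\mathcal J$ by at least $w_j/600$.

We have not determined the best constant, which lies between $1$ and $120$. When one harmonic dominates each $z_k$, the elementary bound (3.3) is numerically better. The constant $1$ is valid in Ball's setting. It is also valid for two oscillators, because some shift makes $z_1$ and $U_\theta z_2$ orthogonal, and $w_1z_1+w_2U_\theta z_2$ then entrains both. Whether $E(\mathcal C)\le\sum E_k$ always holds remains open.

## Conclusions

In the averaged phase model with charge-balanced inputs, one waveform can replace any number of individually optimized waveforms at a bounded multiple of their total energy. The single-oscillator formulas of [1] therefore provide an energy budget for collections with unrelated PRCs, detunings and subharmonic ratios. Up to a constant factor, no smaller budget is valid in general.

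## Appendix A. Supporting lemmas

In Lemmas 1 and 2, $F$ and $Q$ are trigonometric polynomials in $\theta$ with only positive frequencies. We write $Q_\sigma=Q(\cdot-\sigma)$ and $\ell=\langle(\operatorname{Re}Q)^2\rangle$. Then $\langle Q\rangle=\langle Q^2\rangle=0$ and $\langle|Q|^2\rangle=2\ell$. The functions $p$, $G$ and $\chi$ are those of (4.2).

**Lemma 1: The logarithmic term.**

*(a) If $p(F)\le1$, then $G(F)\le0$.*

*(b) $\langle G(F+Q_\sigma)\rangle_\sigma\ge G(F)$.*

*(c) If $G(F)\le\frac12$, then $\langle G(F+\varepsilon Q_\sigma)\rangle_\sigma\ge G(F)+\varepsilon^2\ell/40-O(\varepsilon^3)$ as $\varepsilon\downarrow0$.*

*(d) $G(rF)\ge G(F)+2\log r$ for $0<r\le1$.*

**Proof.** Regard $F$ and $Q$ as polynomials in $e^{i\theta}$ that vanish at the center of the unit disc.

(a) The inequality $\operatorname{Re}F\le1$ is equivalent to $3+|F|^2\le|3-F|^2$. It also implies that $3-F$ has real part at least $2$ throughout the disc. Thus $\log|3-F|^2$ is harmonic there, and its boundary average is $\log9$.

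(b) The function $q(x)=\log(3+|x|^2)$ is subharmonic on $\mathbb C$, since $q_{x\bar x}=3/(3+|x|^2)^2$. Its composition with a polynomial is subharmonic as well. Hence $\langle q(x+Q(\theta-\sigma))\rangle_\sigma\ge q(x)$ for all $x$ and $\theta$. Put $x=F(\theta)$ and average over $\theta$.

(c) Expand $q(x+\varepsilon Q)$ to second order. The terms in $Q$, $Q^2$ and their conjugates have mean zero, so
$$\langle G(F+\varepsilon Q_\sigma)\rangle_\sigma=G(F)+2\varepsilon^2\ell\,\Big\langle\frac3{(3+|F|^2)^2}\Big\rangle+O(\varepsilon^3).$$
By Jensen's inequality, the last average is at least
$$3\exp\big(-2\langle\log(3+|F|^2)\rangle\big)=\frac{e^{-2G(F)}}{27}\ge\frac1{27e}>\frac1{80}.$$

(d) This follows from $3+r^2|F|^2\ge r^2(3+|F|^2)$. $\square$

**Lemma 2: The reward for the peak.**

*(a) $\langle\chi(p(F+Q_\sigma))\rangle_\sigma\ge\chi(p(F))-\ell/200$.*

*(b) If $p(F)\le1$ and $\operatorname{Re}Q=2$ at $\theta=0$, then $\langle\chi(p(F+Q_\sigma))\rangle_\sigma\ge17/200$.*

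*(c) $\chi(p(rF))\ge\chi(p(F))+2\log r$ for $0<r\le1$.*

**Proof.** (a) If $\operatorname{Re}F$ is largest at $\theta_0$, then $p(F+Q_\sigma)\ge p(F)+a(\sigma)$, where $a(\sigma)=\operatorname{Re}Q(\theta_0-\sigma)$. The derivative $\chi'$ is Lipschitz with constant $1/100$, so
$$\chi(x+a)\ge\chi(x)+\chi'(x)\,a-\frac{a^2}{200}\qquad\text{for all real }x,a.$$
Now use the monotonicity of $\chi$, together with $\langle a\rangle=0$ and $\langle a^2\rangle=\ell$.

(b) Evaluating at $\theta=\sigma$ gives $p(F+Q_\sigma)\ge X(\sigma)$, where $X=\operatorname{Re}F+2$. We also have $p(F+Q_\sigma)\ge0$. By hypothesis $X\le3$, and $\langle X\rangle=2$.

Since $\chi(0)=-21/200$ and $\chi(3)=36/200$, concavity gives $\chi(x)\ge(19x-21)/200$ on $[0,3]$. For $x<0$ this affine function lies below $\chi(0)$. Hence
$$\chi(p(F+Q_\sigma))\ge\chi(\max\{X(\sigma),0\})\ge\frac{19X(\sigma)-21}{200}.$$
The right side has average $17/200$.

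(c) We have $p(rF)=rp(F)$, and $0\le x\chi'(x)\le121/400<2$ for $x\ge0$. Integrating the derivative of $s\mapsto\chi(s\,p(F))$ over $[r,1]$ gives the claim. $\square$

**Lemma 3: Reduction to finite dimension.** *If Theorem 2 holds for finite families in finite-dimensional spaces, then it holds in general.*

**Proof.** The orbit of a vector $z$ is norm compact. A weakly convergent sequence is bounded, so it converges uniformly on that orbit as a sequence of linear functionals. Therefore $v\mapsto\max_\theta(U_\theta z,v)$ is weakly sequentially continuous.

Let $\Pi_d=\big\langle\big(\sum_{|n|\le d}e^{in\theta}\big)U_\theta\big\rangle_\theta$ be the orthogonal projection onto the frequencies of absolute value at most $d$. It commutes with the action and tends strongly to the identity as $d\to\infty$.

Fix a finite subfamily $z_1,\dots,z_K$. For large $d$ the vectors $\Pi_dz_k$ are nonzero, and their orbits span a finite-dimensional invariant subspace. For $v$ in that subspace, $(U_\theta z_k,v)=(U_\theta\Pi_dz_k,v)$. The finite-dimensional theorem therefore gives a vector $v_d$ that satisfies the first $K$ constraints, with
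$$\|v_d\|^2\le120\sum_{k\le K}\|\Pi_dz_k\|^{-2}.$$
A weak subsequential limit as $d\to\infty$ satisfies the same constraints and has squared norm at most $120\sum_{k\le K}\|z_k\|^{-2}$. For a countable family, take a second weak subsequential limit as $K\to\infty$. $\square$

## References

1. A. Zlotnik and J.-S. Li, Optimal subharmonic entrainment, arXiv:1401.1863 (2014).
2. Y. Kuramoto, *Chemical Oscillations, Waves, and Turbulence*, Springer, 1984.
3. A. Pikovsky, M. Rosenblum and J. Kurths, *Synchronization*, Cambridge University Press, 2001.
4. T. Harada, H.-A. Tanaka, M. J. Hankins and I. Z. Kiss, Optimal waveform for the entrainment of a weakly forced oscillator, *Phys. Rev. Lett.* 105 (2010), 088301.
5. A. Zlotnik and J.-S. Li, Optimal entrainment of neural oscillator ensembles, *J. Neural Eng.* 9 (2012), 046015.
6. A. Zlotnik, Y. Chen, I. Z. Kiss, H.-A. Tanaka and J.-S. Li, Optimal waveform for fast entrainment of weakly forced nonlinear oscillators, *Phys. Rev. Lett.* 111 (2013), 024102.
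7. H.-A. Tanaka, Optimal entrainment with smooth, pulse, and square signals in weakly forced nonlinear oscillators, *Physica D* 288 (2014), 1–22.
8. Y. Kato, A. Zlotnik, J.-S. Li and H. Nakao, Optimization of periodic input waveforms for global entrainment of weakly forced limit-cycle oscillators, arXiv:2103.02880.
9. D. Wilson and J. Moehlis, An energy-optimal approach for entrainment of uncertain circadian oscillators, *Biophys. J.* 107 (2014), 1744–1755.
10. D. Wilson, A. B. Holt, T. I. Netoff and J. Moehlis, Optimal entrainment of heterogeneous noisy neurons, *Front. Neurosci.* 9 (2015), 192.
11. A. Zlotnik, R. Nagao, I. Z. Kiss and J.-S. Li, Phase-selective entrainment of nonlinear oscillator ensembles, *Nat. Commun.* 7 (2016), 10788.
12. T. Bang, A solution of the "plank problem", *Proc. Amer. Math. Soc.* 2 (1951), 990–993.
13. V. Kadets, Coverings by convex bodies and inscribed balls, *Proc. Amer. Math. Soc.* 133 (2005), 1491–1495.
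14. K. Ball, The complex plank problem, *Bull. London Math. Soc.* 33 (2001), 433–442.
15. O. Ortega-Moreno, The complex plank problem, revisited, arXiv:2111.03961.
16. A. Glazyrin, R. Karasev and A. Polyanskii, Covering by planks and avoiding zeros of polynomials, arXiv:2112.05382.
17. A. Akopyan, R. Karasev and F. Petrov, Bang's problem and symplectic invariants, *J. Symplectic Geom.* 17 (2019), 1579–1611.
18. W. Verreault, Plank theorems and their applications: a survey, arXiv:2203.05540.
19. F. L. Nazarov, The Bang solution of the coefficient problem, *St. Petersburg Math. J.* 9 (1998), 407–419.
20. I. S. Gál, A theorem concerning Diophantine approximations, *Nieuw Arch. Wiskunde* (2) 23 (1949), 13–38.
21. M. Lewko and M. Radziwiłł, Refinements of Gál's theorem and applications, *Adv. Math.* 305 (2017), 280–297.
22. W. Rudin, Some theorems on Fourier coefficients, *Proc. Amer. Math. Soc.* 10 (1959), 855–859.
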